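# Portfolio Optimization Using a Distribution-Free, Rate-Optimal Vector-Based MSE Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimum variance portfolio (GMVP) of $p$ assets is often computed from a regularized sample covariance matrix of $n$ returns. Mahadi et al. tune the regularization parameter $\gamma$ through the mean-squared error (MSE) of an estimate of the noise vector. They state an asymptotic formula and a consistent estimator for this MSE, derived for Gaussian data with $p/n\to c$. We show that both statements fail, even for identity covariance, and replace them by results whose only distributional assumption is bounded kurtosis. Our main result is an estimator whose error, uniformly over $\gamma\ge\gamma_0$, is at most a constant times

$$\min\Big\{\frac1{\log n},\ \frac{\sqrt{1+p/n}}{\log^2 n}\Big\}$$

whenever the covariance matrix has trace $O(n\gamma_0)$. The noise coordinates may be dependent, $p$ is arbitrary, and no further condition is placed on the eigenvalues. For $p\ge cn$ and a kurtosis bound of at least $24/c$, where $0<c\le1$, we prove that this rate is minimax optimal.

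## 1. Introduction

Mean-variance portfolio selection [2] requires the inverse of the covariance matrix (CM) $\Sigma$ of the returns. When $p$ is comparable to $n$ or larger, the sample covariance matrix (SCM) $\widehat\Sigma$ cannot be inverted reliably. A standard remedy is to invert $\widehat\Sigma+\gamma I$ instead. The parameter $\gamma$ may be tuned for the Frobenius loss [3] or for the out-of-sample portfolio variance [4].

Mahadi et al. [1] proposed a third criterion, the MSE of the recovered noise vector. This MSE contains the trace

$$\operatorname{tr}\big[\Sigma^{1/2}\widehat\Sigma^{1/2}(\widehat\Sigma+\gamma I)^{-1}\big],\tag{1}$$

which couples a non-smooth function of the unknown CM with the data. The analysis in [1] treats $\widehat\Sigma^{1/2}$ as an SCM with population matrix $\Sigma^{1/2}$, which it is not.

Several works study related traces. Their limits are given in [5], and fluctuations for analytic functions of the SCM in [6]. The work in [7] estimates such quantities consistently, without a rate, for well-conditioned CMs. The closest result with a rate is due to Deitmar [8], who obtains polynomial rates for functions that are holomorphic on a large enough domain. Polynomial shrinkage of slowly growing degree is analyzed in [9].

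All of these assume independent noise coordinates and a bounded spectrum. The local law in [10] replaces independence by concentration of quadratic forms. That condition still excludes multivariate $t$ returns and mixtures of market regimes, for which the Marchenko–Pastur equation can fail [11].

In this paper, we correct the asymptotic formula of [1] and extend it to laws with bounded kurtosis (Theorem 1). Our main contributions are an MSE estimator for this class (Theorem 2) and a matching lower bound (Theorem 3). We know of no earlier consistent estimator of (1) in this generality.

We borrow several techniques:

- unbiased estimation of covariance polynomials [12];
- Taylor expansion about a pilot estimate [13];
- the telescoping sum of multilevel Monte Carlo [14];
- the small-ball method [15];
- moment-matching priors [16, 17] and the likelihood ratio of a randomly oriented spike [18].

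## 2. Global Minimum Variance Portfolio

We observe returns $y_1,\dots,y_n\in\mathbb R^p$, and $y_0$ denotes a future return. They follow

$$y_i=\mu+\Sigma^{1/2}x_i,$$

where $\mu$ and $\Sigma\ne0$ are unknown. The $x_i$ are independent copies of a vector $x$ with zero mean and identity CM. Let $\widehat\mu$ be the sample mean and $\widehat\Sigma=\frac1{n-1}\sum_{i=1}^n(y_i-\widehat\mu)(y_i-\widehat\mu)^T$.

The GMVP minimizes $w^T\Sigma w$ subject to $\mathbf 1^Tw=1$. Its regularized estimate is

$$\widehat w=\frac{(\widehat\Sigma+\gamma I)^{-1}\mathbf 1}{\mathbf 1^T(\widehat\Sigma+\gamma I)^{-1}\mathbf 1}.\tag{2}$$

Throughout, $t=\operatorname{tr}\Sigma/n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and nuclear norms.

## 3. The Proposed Distribution-Free MSE Estimator

Following [1], let $g_\gamma(\lambda)=\sqrt\lambda/(\lambda+\gamma)$ and

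$$\widehat x_0(\gamma)=g_\gamma(\widehat\Sigma)(y_0-\widehat\mu),\qquad \mathrm{MSE}(\gamma)=\tfrac1n\mathbb E\|x_0-\widehat x_0(\gamma)\|^2 .$$

Appendix B shows that

$$0\le \mathrm{MSE}(\gamma)-\frac pn-\mathbb E[A(\gamma)-2B(\gamma)]\le\frac t{4n\gamma},\tag{3}$$

where

$$A(\gamma)=\tfrac1n\operatorname{tr}[\Sigma\, g_\gamma(\widehat\Sigma)^2],\qquad B(\gamma)=\tfrac1n\operatorname{tr}[\Sigma^{1/2}g_\gamma(\widehat\Sigma)].$$

The error in [1] concerns $B$.

**Proposition 1.** *Let $x$ be Gaussian, $\Sigma=I$ and $p=n\to\infty$. For every sufficiently large fixed $\gamma$, the formula in [1, Theorem 1] and the estimator in [1, Theorem 2] have limits different from that of $\mathrm{MSE}(\gamma)$.*

*Proof:* see Appendix B.

We work under the following condition.

*Assumption 1:* For a given $K\ge3$, $\mathbb E(v^Tx)^4\le K\|v\|^4$ for all $v\in\mathbb R^p$.

It covers independent coordinates with bounded fourth moments, multivariate $t$ laws with more than four degrees of freedom, and centered Gaussian mixtures with weights bounded below.

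**Theorem 1.** *Let Assumption 1 hold, and let $p/n$ and $\|\Sigma\|$ stay bounded as $n\to\infty$. Put $\eta=\Sigma^{1/2}x$. For each $\lambda>0$, the equation*

$$U=\Big(I+\mathbb E\frac{\eta\eta^T}{\lambda+\eta^TU\eta/n}\Big)^{-1}\tag{4}$$

*has a unique positive semidefinite solution $U(\lambda)$. The functions $\phi_a(\lambda)=\frac1n\operatorname{tr}[\Sigma^aU(\lambda)]$, $a\in\{\frac12,1\}$, are concave. For fixed $\gamma>0$,*

$$\mathrm{MSE}(\gamma)=\frac pn+\phi_1'(\gamma)-\frac4\pi\int_0^\infty\frac{\phi_{1/2}(\gamma)-\phi_{1/2}(s^2)}{\gamma-s^2}\,ds+o(1),$$

*where $\phi_1'$ is the right derivative.*

*Proof:* see Appendix C.

For Gaussian data, $U(\lambda)$ is asymptotically the classical equivalent $\kappa(\Sigma+\kappa I)^{-1}$, where $\kappa=\lambda+\frac\kappa n\operatorname{tr}[\Sigma(\Sigma+\kappa I)^{-1}]$ [4, 5]. In general, (4) depends on the whole law of $x$, so we estimate the MSE by holding out data.

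A single hold-out set creates a conflict. A large one changes the SCM, and a small one estimates $\Sigma^{1/2}$ poorly. We therefore write $g_\gamma(\widehat\Sigma)$ as a sum of shrinking increments and evaluate each increment on the data it has not used.

**Levels.** Let $n\ge16$, $h=\lfloor n/2\rfloor$ and $\Lambda=\lceil\sqrt{\log n}\,\rceil$. Put $z_i=(y_{2i}-y_{2i-1})/\sqrt2$ for $1\le i\le h$. At level $\ell=1,\dots,\Lambda$, hold out the last $m_\ell=\lfloor2^{-\ell}h\rfloor$ of the $z_i$, and let $\widetilde\Sigma_\ell$ be the average of their outer products. Let $S_\ell$ be the scatter matrix of the first $2(h-m_\ell)$ returns about their own mean, divided by $n-1$. Set $S_0=0$ and $S_{\Lambda+1}=\widehat\Sigma$.

**Pilot.** Let $T$ be the average of $z_iz_i^T$ over $i\le h-m_1$, and put

$$\hat t=\operatorname{tr}T/n,\qquad P=2T+13000K\hat t\,I,\qquad P_s=P+s^2I.$$

**Square-root estimates.** At level $\ell$, set

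$$k=k_\ell=\max\Big\{1,\Big\lfloor\frac{\log n}{4\log(10^6K2^\ell)}\Big\rfloor\Big\},\qquad J=2k-1 .$$

With $\mathcal T_k$ the Chebyshev polynomial, define a polynomial $\chi$ and coefficients $a_j$ by

$$\chi(w)=\Big(w\,\frac{1-\mathcal T_k(2w-1)}{2k^2(1-w)}\Big)^2,\qquad\frac{1-\chi(w)}{1-w}=1+\sum_{j=1}^Ja_jw^j .\tag{5}$$

Form $J$ disjoint groups of $\lfloor m_\ell/J\rfloor$ held-out vectors. Let $Z_1,\dots,Z_J$ be the group averages of $z_iz_i^T$, and define

$$\widehat R_\ell=P^{1/2}-\frac2\pi\sum_{j=1}^Ja_j\operatorname*{avg}_{i_1,\dots,i_j}\int_0^\infty s^2P_s^{-1}(P-Z_{i_1})P_s^{-1}\cdots(P-Z_{i_j})P_s^{-1}\,ds.\tag{6}$$

The average runs over ordered tuples of distinct groups, so $\widehat R_\ell$ is symmetric.

**The estimator.** Put

$$\widehat A(\gamma)=\frac1n\sum_{\ell=1}^\Lambda\operatorname{tr}\big[\widetilde\Sigma_\ell\big(g_\gamma(S_\ell)^2-g_\gamma(S_{\ell-1})^2\big)\big],$$

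$$\widehat B(\gamma)=\frac1n\sum_{\ell=1}^\Lambda\operatorname{tr}\big[\widehat R_\ell\big(g_\gamma(S_\ell)-g_\gamma(S_{\ell-1})\big)\big],$$

$$\widehat{\mathrm{MSE}}(\gamma)=\frac pn+\operatorname{clip}\big(\widehat A(\gamma)-2\widehat B(\gamma)\big).\tag{7}$$

Here clip is the projection onto $[-2\sqrt{\hat t/\gamma},\ \hat t/\gamma]$. If $\hat t=0$, the estimate is $p/n$.

**Theorem 2.** *Let Assumption 1 hold. For any $n\ge16$, $p$, $\mu$, $\Sigma$ and $\gamma_0>0$, put*

$$L=\frac{\operatorname{tr}\Sigma}{n\gamma_0},\qquad\rho=\min\Big\{\frac1{\log n},\frac{\sqrt{1+p/n}}{\log^2n}\Big\}.$$

*Then, with $C$ depending only on $K$,*

$$\mathbb E\sup_{\gamma\ge\gamma_0}\big|\widehat{\mathrm{MSE}}(\gamma)-\mathrm{MSE}(\gamma)\big|\le C(L+\sqrt L)\rho.\tag{8}$$

*If $\hat\gamma$ is a measurable minimizer of (7) over a compact set $\mathcal G\subset[\gamma_0,\infty)$, then*

$$\tfrac1n\mathbb E\|x_0-\widehat x_0(\hat\gamma)\|^2\le\min_{\gamma\in\mathcal G}\mathrm{MSE}(\gamma)+C(L+\sqrt L)\rho.\tag{9}$$

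*Proof:* see Appendix D.

In the regime $p/n\to c$ of [1], with fixed $\gamma_0$ and bounded average asset variance, the error is $O(\log^{-2}n)$. This allows a market factor whose eigenvalue is of order $p$.

### 3.1 Summary of the proposed method

1. Compute $P$ and the matrices $S_\ell$, $\widetilde\Sigma_\ell$ and $\widehat R_\ell$. None depends on $\gamma$.
2. Minimize (7) over a grid in $[\gamma_0,\infty)$.
3. Insert the minimizer into (2).

For each $s$, the averages in (6) can be computed by recursion over subsets of groups, as in color coding [19]. This takes $O(J2^J)=O(n)$ matrix products.

## 4. Performance Evaluation

We evaluate (7) by comparing its worst-case error with that of every other estimator.

**Theorem 3.** *Fix $c\in(0,1]$, $L>0$ and $K\ge24/c$. There are $c'>0$ and $n_0$, depending only on $c$ and $L$, such that for all $n\ge n_0$, $p\ge cn$ and $\gamma>0$,*

$$\inf_{\widehat M}\ \sup\ \mathbb E\big|\widehat M-\mathrm{MSE}(\gamma)\big|\ge c'\rho .$$

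*The infimum is over all estimators. The supremum is over all models that satisfy Assumption 1 and $\operatorname{tr}\Sigma\le Ln\gamma$.*

*Proof:* see Appendix E.

Thus (8) is sharp in $n$ and $p$ throughout the range $p\ge cn$. The minimax error has order $\log^{-2}n$ when $p$ is proportional to $n$. It grows like $\sqrt{p/n}$ until $p$ reaches order $n\log^2n$, and has order $1/\log n$ from there on.

The hard instances are mixtures of two centered Gaussian laws. Theorem 3 does not exclude faster rates in narrower models.

## 5. Conclusion

We have corrected the asymptotic theory of the vector-based MSE and constructed an estimator that attains the minimax rate under bounded kurtosis. The constants in the construction were chosen to simplify the proofs and are far from practical, and we report no experiments. The guarantee (9) concerns the MSE criterion. We do not claim that this criterion minimizes the portfolio variance.

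## Appendix A. Mathematical Tools

In Appendices A and D, $C$ depends only on $K$. We use the standard symmetrization, contraction, bounded-differences and Efron–Stein inequalities [20], and the identities

$$\sqrt\lambda=\frac2\pi\int_0^\infty\frac{\lambda\,ds}{\lambda+s^2}=\frac4\pi\int_0^\infty\frac{s^2\lambda\,ds}{(\lambda+s^2)^2}.\tag{10}$$

The $z_i$ are centered, have CM $\Sigma$, and satisfy $\mathbb E(v^Tz_i)^4\le K(v^T\Sigma v)^2$. Minkowski's inequality gives $\mathbb E\|z_i\|^4\le K(nt)^2$.

Adding an observation increases a scatter matrix by a positive semidefinite matrix of rank at most one. Hence

$$S_{\ell-1}\preceq S_\ell,\qquad\operatorname{rank}(S_\ell-S_{\ell-1})\le C2^{-\ell}n\qquad(1\le\ell\le\Lambda+1).\tag{11}$$

Also $T\preceq CS_1$, because the scatter of a pair about any point dominates its $z_iz_i^T$.

**Lemma 1.** *The event $\mathcal E=\{P\succeq\Sigma+tI,\ |\hat t-t|\le t/2\}$ has probability at least $1-C/n$.*

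*Proof.* The matrix $T$ averages $n'\ge n/5$ terms. Let $\psi(u)=\min(u^2,K)$ and
$$\mathcal V=\{v:v^T\Sigma v=1,\ 6000Kt\|v\|^2\le1\}.$$
Since $\psi(u)\ge u^2-u^4/(4K)$, we have $\mathbb E\psi(v^Tz_1)\ge3/4$ on $\mathcal V$. The function $\psi$ is $2\sqrt K$-Lipschitz. If $\mathcal V$ is nonempty, symmetrization and contraction give

$$\mathbb E\sup_{v\in\mathcal V}\Big[\mathbb E\psi(v^Tz_1)-\frac1{n'}\sum_{i\le n'}\psi(v^Tz_i)\Big]\le\frac{4\sqrt K\sqrt{nt/n'}}{\sqrt{6000Kt}}<\frac18 .$$

By bounded differences, the supremum is at most $1/4$ except with probability $e^{-n'/(32K^2)}$. Then $v^TTv\ge1/2$ on $\mathcal V$, and so $\Sigma\preceq2T+6000KtI$. Finally, $\operatorname{Var}\hat t\le Kt^2/n'$, and Chebyshev's inequality completes the proof. ∎

**Lemma 2.** *Let $f(\lambda)=\sqrt\lambda/(1+\lambda)^2$. Suppose $0\preceq S\preceq S'$ and $\operatorname{rank}(S'-S)\le m$, and put $\Delta=f(S')-f(S)$. There is $\Gamma\succeq0$ with $-\Gamma\preceq\Delta\preceq\Gamma$, $\|\Gamma\|\le C$, $\operatorname{tr}\Gamma\le Cm$, and*

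$$\operatorname{tr}[\Pi\Gamma]\le C\sqrt{m\operatorname{tr}[\Pi S']}\qquad\text{for all }0\preceq\Pi\preceq I .$$

*In particular, $\|\Delta\|_1$, $\|\Delta\|_F^2$ and $\|\Gamma\|_F^2$ are at most $Cm$.*

*Proof.* Put $u_s(\lambda)=\lambda/(\lambda+s^2)$ and $v_s(\lambda)=u_s(\lambda)[(1+\lambda)^{-2}-\mathbf 1_{s\le1}]$. By (10),

$$f=\frac2\pi\int_0^1u_s\,ds+\frac2\pi\int_0^\infty v_s\,ds,\qquad|v_s(\lambda)|\le\frac{C\min(1,\sqrt\lambda)}{1+s^2}.$$

Let $D_s=u_s(S')-u_s(S)$ and $V_s=v_s(S')-v_s(S)$. The resolvent identity gives $\operatorname{rank}D_s\le m$, and $0\preceq D_s\preceq u_s(S')$. The function $v_s$ is a product of three factors, each affine in a resolvent, so $\operatorname{rank}V_s\le3m$. Therefore

$$\Gamma=\frac2\pi\int_0^1D_s\,ds+\frac2\pi\int_0^\infty|V_s|\,ds$$

has the first three properties.

Put $b=\operatorname{tr}[\Pi S']$. Then $\operatorname{tr}[\Pi D_s]\le\min(m,b/s^2)$, whose integral is at most $2\sqrt{mb}$. Moreover,

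$$\operatorname{tr}[\Pi|V_s|]\le\|\Pi V_s\|_1\le\sqrt{3m}\big(\|\Pi v_s(S')\|_F+\|\Pi v_s(S)\|_F\big)\le\frac{C\sqrt{mb}}{1+s^2}.$$

Integration proves the remaining property. ∎

**Lemma 3.** *Suppose $\mathbb E\zeta\zeta^T=V\preceq I$, $\operatorname{tr}V\le n$, and $\mathbb E(v^T\zeta)^4\le K(v^TVv)^2$ for all $v$. Let $X_i=\zeta_i\zeta_i^T-V$ for independent copies $\zeta_i$. For $1\le r\le\log n$, fixed vectors $a,b$ and fixed matrices with $\|M_j\|\le1$, put*

$$H(i_1,\dots,i_r)=a^TX_{i_1}M_1X_{i_2}\cdots M_{r-1}X_{i_r}b .$$

*Then, summing over all permutations $\pi$ of $\{1,\dots,r\}$,*

$$\sum_\pi\big|\mathbb E[H(1,\dots,r)H(\pi_1,\dots,\pi_r)]\big|\le(100K)^rn^{r-1}(a^TVa)(b^TVb).$$

*Proof.* Use $\mathbb E[X_i\otimes X_i]=\mathbb E\zeta^{\otimes4}-\mathbb E[\zeta\otimes\zeta\otimes\zeta'\otimes\zeta']$, where $\zeta'$ is an independent copy. Each expectation becomes a signed sum of $2^r$ terms. In each term, every vertex $i\in\{1,\dots,r\}$ carries four vectors, each distributed as $\zeta$, and different vertices are independent.

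The paths $(1,\dots,r)$ and $(\pi_1,\dots,\pi_r)$ have $2r-2$ edges in total. Each edge contributes a factor $\xi^TM\xi'$ between vectors at distinct vertices. The four path ends contribute factors $a^T\xi$ or $b^T\xi$. Every vertex occurs in exactly four factors, and

$$\|v^T\xi\|_{L^4}\le K^{1/4}\|V^{1/2}v\|\le K^{1/4}\|v\|,\qquad\big\|\|\xi\|\big\|_{L^4}\le K^{1/4}\sqrt n .\tag{12}$$

Call an edge of the second path a *break* if its endpoints are not consecutive integers. A break has no parallel edge. If there are $\nu$ breaks, we can greedily select at least $\nu/16$ of them so that no two share a vertex or are joined by an edge. Indeed, a break has at most eight vertices in its closed neighborhood, and each meets at most two breaks.

First integrate over the endpoints of the selected breaks, holding the other vertices fixed. Each selected break gives $F^TMF'$, where $F$ and $F'$ have the form $\mathbb E[\xi_1\prod_{j=2}^4v_j^T\xi_j]$. By Hölder's inequality and (12), $\|F\|\le K\prod_{j=2}^4\|V^{1/2}v_j\|$. A selected break therefore costs no power of $n$.

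Now take absolute values and integrate the remaining vertices one at a time, again by Hölder's inequality and (12). An unselected edge is bounded by $\|\xi\|$ once its first endpoint is integrated, and costs $\sqrt n$ at its second endpoint. Each vertex costs $K$. Thus each term is at most
$$K^rn^{r-1-\nu/32}(a^TVa)(b^TVb).$$

A permutation with $\nu$ breaks arises by cutting $1,\dots,r$ into $\nu+1$ intervals, then ordering and orienting them. There are at most $\binom{r-1}\nu(\nu+1)!\,2^{\nu+1}\le(2r)^{\nu+1}$ such permutations. Since $2rn^{-1/32}\le24$, the total constant is at most $(2K)^r\cdot2r\cdot24^r\le(100K)^r$. ∎

## Appendix B. The MSE Formula and Proof of Proposition 1

Put $G=g_\gamma(\widehat\Sigma)$. Since $x_0$ is independent of the data,

$$\tfrac1n\mathbb E\big[\|x_0-\widehat x_0\|^2\mid y_1,\dots,y_n\big]=\tfrac pn+A-2B+\tfrac1n\|G(\widehat\mu-\mu)\|^2 .\tag{13}$$

We have $\|G\|^2\le1/(4\gamma)$ and $\mathbb E\|\widehat\mu-\mu\|^2=t$, which gives (3). Since $\operatorname{rank}G\le n$, we also have

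$$0\le A\le t/(4\gamma),\qquad0\le B\le\tfrac12\sqrt{t/\gamma}.\tag{14}$$

In Proposition 1, the spectrum of $\widehat\Sigma^{1/2}$ converges to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. Its first two moments are $m=8/(3\pi)$ and $1$. We let $n\to\infty$ and then expand for large $\gamma$.

The terms representing $A$ are $O(\gamma^{-2})$ in all three expressions, with primes in [1] read as derivatives in $z=-\gamma$. The terms representing $B$ are as follows.

- The true limit of $\mathbb EB$ is $m/\gamma+O(\gamma^{-2})$.
- Theorem 1 of [1] uses $\Re\delta_2$, where $\delta_2^2+\delta_2=i/\sqrt\gamma$. The two roots have real parts $1/\gamma+O(\gamma^{-3/2})$ and $-1+O(1/\gamma)$.
- Theorem 2 of [1] uses $\Re\hat\delta_2$. Here $\hat\delta_2\to a/(1-a)$ with $a=im\gamma^{-1/2}+\gamma^{-1}+O(\gamma^{-3/2})$. The real part is $(1-m^2)/\gamma+O(\gamma^{-3/2})$.

Since $m\approx0.849$ differs from $1$ and from $1-m^2\approx0.279$, the proposition follows. ∎

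## Appendix C. Proof of Theorem 1

Constants here may depend on $K$, $\lambda$ and the bounds on $p/n$ and $\|\Sigma\|$.

**Existence and stability.** Let $F_\lambda(U)$ be the right side of (4). Minimizing over square-integrable scalar random variables $\xi$ gives

$$v^TF_\lambda(U)v=\min_\xi\Big\{\|v-\mathbb E[\eta\xi]\|^2+\mathbb E\big[(\lambda+\eta^TU\eta/n)\xi^2\big]\Big\}.$$

Hence $F$ is increasing and jointly concave in $(\lambda,U)$. Its iterates from $I$ decrease to a fixed point $U(\lambda)$, which is increasing and concave in $\lambda$. Also $F_\lambda(0)\succeq bI$, where $b=\lambda/(\lambda+\|\Sigma\|)$.

Suppose $0\preceq U_i\preceq I$ and $\|U_i-F_\lambda(U_i)\|\le\delta\le b/2$ for $i=1,2$. Let $\alpha$ be the least number with $U_1\preceq\alpha U_2$. If $\alpha>1$, concavity gives $F_\lambda(\alpha U_2)\preceq\alpha F_\lambda(U_2)-(\alpha-1)bI$. Therefore

$$U_1\preceq\alpha U_2+[(\alpha+1)\delta-(\alpha-1)b]I .$$

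By minimality the bracket is nonnegative, so $\alpha-1\le4\delta/b$. By symmetry,

$$\|U_1-U_2\|\le4\delta/b.\tag{15}$$

In particular, the fixed point is unique.

**The resolvent.** Let $Q=(\lambda I+\frac1n\sum_i\eta_i\eta_i^T)^{-1}$, and let $Q_i$ omit the $i$th term. Then $0\preceq Q_i-Q\preceq Q_i\eta_i\eta_i^TQ_i/n$, so $\|\mathbb EQ_1-\mathbb EQ\|\le C/n$. The same bound for $Q_1$, with Efron–Stein and Assumption 1, gives $\operatorname{Var}(v^TQ_1v)\le C\|v\|^4/n$.

By the Sherman–Morrison formula,

$$I=\lambda\mathbb EQ+\mathbb E\frac{Q_1\eta_1\eta_1^T}{1+\eta_1^TQ_1\eta_1/n}.$$

Replace $Q_1$ by $\mathbb EQ_1$ in the denominator. Tested against unit vectors $u,v$, the error is at most

$$\|u^TQ_1\eta_1\|_{L^4}\,\|v^T\eta_1\|_{L^4}\,\|\eta_1^T(Q_1-\mathbb EQ_1)\eta_1/n\|_{L^2}\le Cn^{-1/2}.$$

So $X=\lambda\mathbb EQ_1$ satisfies $\|I-XF_\lambda(X)^{-1}\|\le Cn^{-1/2}$. By (15), $\|\lambda\mathbb EQ-U(\lambda)\|\le Cn^{-1/2}$.

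**The two traces.** Put $\phi_a^*(\lambda)=\frac1n\mathbb E\operatorname{tr}[\Sigma^a\lambda(\widehat\Sigma+\lambda I)^{-1}]$. Centering is a rank-one change, and the normalizations differ by a factor $n/(n-1)$. Hence $\phi_a^*-\phi_a\to0$ pointwise.

We have $\mathbb EA=(\phi_1^*)'(\gamma)$, and $(\phi_1^*)''$ is uniformly bounded near $\gamma$. By concavity, $\phi_1'(\gamma)$ lies between its forward and backward difference quotients. Thus $\mathbb EA-\phi_1'(\gamma)\to0$.

By (10),

$$\mathbb EB=\frac2\pi\int_0^\infty\frac{\phi^*_{1/2}(\gamma)-\phi^*_{1/2}(s^2)}{\gamma-s^2}\,ds .$$

Both $\phi_{1/2}$ and $\phi_{1/2}^*$ are bounded, nonnegative, increasing and concave. Their difference quotients therefore lie in $[0,C/\max(\gamma,s^2)]$. Dominated convergence and (3) finish the proof. ∎

## Appendix D. Proof of Theorem 2

**Reduction.** By (3), (14), the clipping and $\mathbb E\hat t^2\le Kt^2$, the supremum in (8) has $L^2$ norm at most $C(L+\sqrt L)$. Together with (13) and (14), this settles bounded $n$. We may therefore assume that $n$ is so large that $(10^6K2^\ell)^{k_\ell}\le n^{1/4}$ at every level.

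By Lemma 1, the event $\mathcal E^c$ contributes at most $C(L+\sqrt L)n^{-1/2}$. On $\mathcal E$, the clipping interval contains $\mathbb E[A-2B]$, so clipping cannot increase the error.

Let $\alpha,\beta,\hat\alpha,\hat\beta$ be the results of applying $-\gamma\,\partial_\gamma$ to $A,B,\widehat A,\widehat B$. We prove that, for every $\gamma$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}(|\hat\alpha-\alpha|+|\hat\beta-\beta|)\big]+\mathbb E|\alpha-\mathbb E\alpha|+\mathbb E|\beta-\mathbb E\beta|\le C\big(t/\gamma+\sqrt{t/\gamma}\big)\rho.\tag{16}$$

The functions $A,B,\widehat A,\widehat B$ vanish as $\gamma\to\infty$. Integrating (16) against $d\gamma/\gamma$ over $[\gamma_0,\infty)$ therefore gives (8). It gives the same bound for $\mathbb E\sup_{\gamma\ge\gamma_0}(|A-\mathbb EA|+|B-\mathbb EB|)$, and then (9) follows from (13).

The construction is scale equivariant, so we take $\gamma=1$. Then

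$$\beta=\tfrac1n\operatorname{tr}[\Sigma^{1/2}f(\widehat\Sigma)],\qquad\alpha=\tfrac1n\operatorname{tr}[\Sigma f_2(\widehat\Sigma)],$$

with $f$ as in Lemma 2 and $f_2(\lambda)=2\lambda/(1+\lambda)^3$. Note that $\rho\ge\log^{-2}n$, so $2^{-\Lambda/2}\le C\rho$.

**Step 1: bias of $\widehat R_\ell$.** Condition on the returns that form $S_\ell$, and suppose $\mathcal E$ holds. Let $\bar R_\ell$ be the conditional mean of $\widehat R_\ell$. Put

$$\epsilon=k_\ell^{-2},\qquad\sigma^2=\epsilon t,\qquad\Sigma_s=\Sigma+s^2I,\qquad D=\Sigma_s^{-1/2}(P-\Sigma)\Sigma_s^{-1/2}\succeq0 .$$

Taking the mean replaces each $Z_i$ in (6) by $\Sigma$. By (5) and (10),

$$\bar R_\ell-\Sigma^{1/2}=\frac2\pi\int_0^\infty s^2E_s\,ds,$$

where

$$E_s=\chi\big(P_s^{-1}(P-\Sigma)\big)\Sigma_s^{-1}=\Sigma_s^{-1/2}\chi\big(D(I+D)^{-1}\big)\Sigma_s^{-1/2}.$$

For $w=\cos^2\vartheta$, the fraction in the definition of $\chi$ equals $\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$. Hence $0\le\chi(w)\le\min\{1,\epsilon w/(1-w)\}^2$ on $[0,1)$. With $H=I+\epsilon D$, it follows that

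$$0\preceq E_s\preceq\Sigma_s^{-1},\qquad\chi\big(D(I+D)^{-1}\big)\preceq4(\epsilon H^{-1}D)^2 .$$

Write $D=D_0+D_1-D_2$, where

$$D_0=13000K\hat t\,\Sigma_s^{-1},\qquad D_1=2\Sigma_s^{-1/2}T\Sigma_s^{-1/2},\qquad D_2=\Sigma\Sigma_s^{-1}\preceq I .$$

We have $H\succeq I$ and $H\succeq\epsilon D_i$ for $i=1,2$. For these $i$,

$$\|\epsilon H^{-1}D_iv\|^2\le\epsilon^2v^TD_iH^{-1}D_iv\le\epsilon v^TD_iv .$$

Also $\|H^{-1}D_0v\|\le\|D_0v\|$. The triangle inequality now gives

$$E_s\preceq C\sigma^4\Sigma_s^{-3}+C\epsilon\,\Sigma_s^{-1}(T+\Sigma)\Sigma_s^{-1}.$$

Use this bound for $s>\sigma$, and $E_s\preceq\Sigma_s^{-1}$ for $s\le\sigma$. We obtain

$$0\preceq\bar R_\ell-\Sigma^{1/2}\preceq C(\sigma\Pi+\epsilon\Psi),\tag{17}$$

where

$$\Pi=\sigma^2\Sigma_\sigma^{-1}\preceq I,\qquad\Psi=\int_\sigma^\infty s^2\Sigma_s^{-1}(T+\Sigma)\Sigma_s^{-1}ds .$$

Let $\tau_i$ be the eigenvalues of $\Sigma$ and put $N=\min(p,n/\epsilon)$. Then $\sum_i\min(1,\tau_i/\sigma^2)\le N$. In an eigenbasis of $\Sigma$, we have $\Psi_{ij}=w_{ij}(T+\Sigma)_{ij}$ with $0\le w_{ij}\le\int_\sigma^\infty(\tau_i+s^2)^{-1}ds$. Thus $\tau_iw_{ij}^2\le C\min(1,\tau_i/\sigma^2)$.

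Unconditionally, $\mathbb E[(T+\Sigma)_{ij}^2]\le4\tau_i^2\mathbf 1_{i=j}+C\tau_i\tau_j/n$. Consequently,

$$\operatorname{tr}[\Pi\Sigma]\le\sigma^2N,\qquad\mathbb E\|\Psi\|_F^2\le Ct(n+N).\tag{18}$$

**Step 2: fluctuation of $\widehat R_\ell$.** Keep the conditioning of Step 1. Fix a vector $u$ and $s>0$, and put

$$v=P_s^{-1/2}u,\quad\zeta_i=P_s^{-1/2}z_i,\quad V=P_s^{-1/2}\Sigma P_s^{-1/2},\quad W=PP_s^{-1}-V .$$

On $\mathcal E$, we have $V,W\succeq0$, $V+W\preceq I$ and $\operatorname{tr}V\le n$. The quadratic form at $u$ of the $j$th integrand in (6) is $s^2v^T\prod_l(W-\bar X_{i_l})v$. Here each $\bar X$ is a group average of the $X_i$ of Lemma 3.

Expand the product. Besides its mean, there are fewer than $2^j$ terms. After averaging, a term with $r\ge1$ centered factors is, up to sign, the average of a chain from Lemma 3 over all ordered $r$-tuples of indices from distinct groups. The number of such tuples is

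$$J(J-1)\cdots(J-r+1)\lfloor m_\ell/J\rfloor^r\ge\big(m_\ell/(2e)\big)^r .$$

The end vectors of the chain have the form $a=W^iv$, so $a^TVa\le v^T(V+W)v=u^TPP_s^{-2}u$.

Two chains are uncorrelated unless their tuples are permutations of each other. We have $n/m_\ell\le5\cdot2^\ell$ and $r<2k\le\log n$. By Lemma 3, each term has $L^2$ norm at most

$$(2800K2^\ell)^kn^{-1/2}\,s^2u^TPP_s^{-2}u .$$

On $|w|=2$ we have $|\mathcal T_k(2w-1)|\le11^k$, so Cauchy's estimate gives $|a_j|\le145^k2^{-j}$. Hence $\sum_j2^j|a_j|\le290^k$. Integrating in $s$ by (10), we get the conditional bound

$$\|u^T(\widehat R_\ell-\bar R_\ell)u\|_{L^2}\le(10^6K2^\ell)^kn^{-1/2}\,u^TP^{1/2}u\le n^{-1/4}\,u^TP^{1/2}u.\tag{19}$$

**Step 3: the error $\hat\beta-\beta$.** Put $\Delta_\ell=f(S_\ell)-f(S_{\ell-1})$. Then

$$n(\hat\beta-\beta)=\sum_{\ell=1}^\Lambda\operatorname{tr}[(\bar R_\ell-\Sigma^{1/2})\Delta_\ell]+\sum_{\ell=1}^\Lambda\operatorname{tr}[(\widehat R_\ell-\bar R_\ell)\Delta_\ell]-\operatorname{tr}[\Sigma^{1/2}\Delta_{\Lambda+1}].$$

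By (11) and Lemma 2, the last trace is at most $Cn\sqrt t\,2^{-\Lambda/2}$ in absolute value.

For the first sum, let $\Gamma_\ell$ be given by Lemma 2. By (17), on $\mathcal E$ the $\ell$th term is bounded in absolute value by

$$C\operatorname{tr}[(\sigma\Pi+\epsilon\Psi)\Gamma_\ell]\le C\sqrt{2^{-\ell}n}\,\Big(\sigma\sqrt{\operatorname{tr}[\Pi\widehat\Sigma]}+\epsilon\|\Psi\|_F\Big).$$

This bound holds for each sample, so the dependence between $P$ and $\Delta_\ell$ causes no difficulty. By (18), its expectation is at most

$$Cn2^{-\ell/2}(t+\sqrt t)\,\epsilon\sqrt{1+N/n}.$$

Since $\epsilon\le C\ell^2/\log^2n$,

$$\epsilon\sqrt{1+N/n}\le\min\big\{\epsilon\sqrt{1+p/n},\sqrt{2\epsilon}\big\}\le C\ell^2\rho .$$

The series $\sum_\ell\ell^22^{-\ell/2}$ converges. The first sum therefore contributes at most $Cn(t+\sqrt t)\rho$.

For the second sum, $\Delta_\ell$ is fixed by the conditioning, so (19) applies to its eigenvectors. On $\mathcal E$, the conditional mean absolute value of the $\ell$th term is at most

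$$n^{-1/4}\operatorname{tr}[P^{1/2}|\Delta_\ell|]\le Cn^{-1/4}\big(\sqrt{\operatorname{tr}T}\,\|\Delta_\ell\|_F+\sqrt t\,\|\Delta_\ell\|_1\big)\le Cn^{3/4}\sqrt t\,2^{-\ell/2}.$$

Summing proves the bound on $\hat\beta-\beta$ in (16).

**Step 4: the error $\hat\alpha-\alpha$.** Put $\Delta'_\ell=f_2(S_\ell)-f_2(S_{\ell-1})$. Then

$$n(\hat\alpha-\alpha)=\sum_{\ell=1}^\Lambda\operatorname{tr}[(\widetilde\Sigma_\ell-\Sigma)\Delta'_\ell]-\operatorname{tr}[\Sigma\Delta'_{\Lambda+1}].$$

The $\ell$th summand is a conditionally centered average of $m_\ell$ independent terms, and $|z_i^T\Delta'_\ell z_i|\le C\|z_i\|^2$. Its mean absolute value is thus at most $Cnt/\sqrt{m_\ell}$. These bounds sum to at most $Cnt\,2^{\Lambda/2}n^{-1/2}\le Cnt\rho$.

On $\mathcal E$, every $S\succeq S_1$ satisfies $\Sigma\preceq P\preceq C(1+t)(S+I)$. Since $0\le f_2(\lambda)\le2/(1+\lambda)$,

$$0\preceq\Sigma^{1/2}f_2(S)\Sigma^{1/2}\preceq C(1+t)I.\tag{20}$$

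The trace of this matrix is always at most $2nt$. Also $\operatorname{rank}\Delta'_{\Lambda+1}\le C2^{-\Lambda}n$, as in Lemma 2. Hence, on $\mathcal E$,

$$\tfrac1n|\operatorname{tr}[\Sigma\Delta'_{\Lambda+1}]|\le C\min\{t,(1+t)2^{-\Lambda}\}\le C(t+\sqrt t)2^{-\Lambda/2}.$$

**Step 5: concentration.** Replacing one observation changes $f(\widehat\Sigma)$ and $f_2(\widehat\Sigma)$ by at most $C$ in nuclear norm. This follows by deleting it and adding its replacement, using Lemma 2 and the rank bound.

For $\beta$, split the spectrum of $\Sigma$ at $t\sqrt n$. By Efron–Stein, the lower part has standard deviation at most $C\sqrt t\,n^{-1/4}$. The upper part of $\Sigma^{1/2}$ has trace at most $\sqrt t\,n^{3/4}$, so it contributes at most $\sqrt t\,n^{-1/4}$.

For $\alpha$, split at $tn^{1/4}$. The lower part has standard deviation at most $Ctn^{-1/4}$. The upper part has rank at most $n^{3/4}$. Its contribution lies in $[0,2t]$, and by (20) it is at most $C(1+t)n^{-1/4}$ on $\mathcal E$. Its mean is therefore at most $C(t+\sqrt t)n^{-1/8}$.

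This proves (16). ∎

## Appendix E. Proof of Theorem 3

Constants here depend on $c$ and $L$, and $n$ is large. By scaling we take $\gamma=1/L$, so the trace constraint is $\operatorname{tr}\Sigma\le n$. Let $k=\lceil24\log_2n\rceil$ and $G=g_\gamma(\widehat\Sigma)$.

**Step 1: two priors.** We construct probability measures $\nu_0,\nu_1$ on $[0,1]$ whose first $k$ moments agree, with

$$\int\tau\,d\nu_i\le\frac3{2k^2},\qquad\int\sqrt\tau\,d(\nu_1-\nu_0)\ge\frac1{40k}.\tag{21}$$

Let

$$F(\vartheta)=\frac{\sin^2(k\vartheta/2)}{\sin^2(\vartheta/2)}=\sum_{|j|<k}(k-|j|)e^{\mathrm ij\vartheta},\qquad w=\frac{3F^2}{2k^3+k}.$$

The function $w$ has mean one, degree $2k-2$ and nonnegative Fourier coefficients, and $w(0)\ge k$. Put $\vartheta_l=\pi l/(3k)$ for $0\le l<6k$. Let $\nu_i$ place mass $w(\vartheta_l)/(3k)$ at $\sin^2(\vartheta_l/2)$ for each $l\equiv i\pmod 2$.

Both grids integrate trigonometric polynomials of degree below $3k$ exactly. This gives total mass one and equal moments. Since $F^2\sin^2(\vartheta/2)\le F$, it also gives the first bound in (21).

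For $\varphi=w|\sin(\vartheta/2)|$, the second integral in (21) equals $-2\sum_{j\text{ odd}}\widehat\varphi(3kj)$. The Fourier coefficients of $|\sin(\vartheta/2)|$ are $-2/(\pi(4j^2-1))$, so every $\widehat\varphi(3kj)$ in this sum is negative. The terms $j=\pm1$ alone contribute at least $8w(0)/(100\pi k^2)\ge1/(40k)$.

By Jackson's theorem [21], a function on $[-1,1]$ with third derivative bounded by $C$ is within $C'k^{-3}$ of a polynomial of degree $2k$. The polynomial can be taken even if the function is even. Therefore

$$\Big|\int\Phi\,d(\nu_1-\nu_0)\Big|\le C'k^{-3}\quad\text{if }s\mapsto\Phi(s^2)\text{ has third derivative bounded by }C\text{ on }[-1,1].\tag{22}$$

**Step 2: the models.** Put

$$\omega=c/8,\quad\epsilon=(80k)^{-2},\quad q=\lceil cn/2\rceil,\quad N=\min\{p-q,\lfloor c_1nk^2\rfloor\},$$

where $c_1\in(0,1]$ is chosen below. For large $n$ we have $N\ge cn/3$. The constants preceding the choice of $c_1$ do not depend on it.

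Let $O$ be a Haar orthogonal matrix of size $q+N$, and let $\Omega=O\operatorname{diag}(I_q,\tau_1,\dots,\tau_N)O^T$. Given $\Omega$, draw the returns independently from

$$\omega\,\mathcal N(0,\Omega)+(1-\omega)\,\mathcal N\big(0,\tfrac{\omega\epsilon}{1-\omega}I\big).$$

Then $\Sigma=\omega(\Omega+\epsilon I)$, and every marginal has kurtosis at most $3/\omega\le K$. If $p>q+N$, append zero coordinates to $y$ and independent standard Gaussian coordinates to $x$. This preserves Assumption 1, $A$ and $B$.

Under $\mathbb P_j$, $0\le j\le N$, let the $\tau_i$ be independent, with law $\nu_1$ for $i\le j$ and $\nu_0$ for $i>j$. By (21) and Chebyshev's inequality, $\sum_i\tau_i\le2n$ except with probability $C/n$. On that event $\operatorname{tr}\Sigma\le n$. In all cases $\operatorname{tr}\Sigma\le Cnk^2$.

**Step 3: changing one eigenvalue.** We compare $\mathbb P_{j-1}$ with $\mathbb P_j$. Let $\mathcal F$ consist of:

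- the mixture labels and all observations from the second component;
- the $\tau_i$ with $i\ne j$ and their columns of $O$;
- the coordinates of the first-component observations along those columns.

The orthogonal complement of those columns has dimension $d=q+1$. Given $\mathcal F$, the column $u$ belonging to $\tau_j$ is uniform on its unit sphere. Given also $u$ and $\tau_j$, the remaining data $Y$ are $n'$ independent $\mathcal N(0,I_d+\theta uu^T)$ vectors. Here $\theta=\tau_j-1$ and $n'$ counts the first-component labels.

The event $\mathcal D=\{n'\le d/2\}$ fails with probability at most $e^{-cn/24}$. For $|\theta|<1$, the likelihood ratio of $Y$ against standard Gaussian data has an orthogonal Hermite expansion $\sum_i\theta^iH_{i,u}$, with $H_{i,u}$ of degree $2i$. The inner product of two such ratios is $(1-\theta\theta'(u^Tu')^2)^{-n'/2}$.

Write $(a)_i$ for the rising factorial. For fixed $u,u'$ in the first identity, and independent uniform $u,u'$ in the second,

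$$\langle H_{i,u},H_{i,u'}\rangle=\frac{(n'/2)_i}{i!}(u^Tu')^{2i},\qquad\mathbb E(u^Tu')^{2i}=\frac{(1/2)_i}{(d/2)_i}.$$

With $b_i=(n'/2)_i/(d/2)_i$, it follows that

$$\|\mathbb E_uH_{i,u}\|_{L^2}^2\le b_i,\qquad\big\|\,\|\mathbb E_u[uu^TH_{i,u}]\|_F\big\|_{L^2}^2\le\frac{(2i+1)b_i}d.\tag{23}$$

On $\mathcal D$,

$$b_i\le\prod_{l=0}^{i-1}\Big(1-\frac{d/2}{d+2l}\Big)\le(1+2i/d)^{-d/4}.$$

The last expression decreases in $d$. For $d\ge\max(48,2k)$, we get $b_i\le(1+i/24)^{-12}$ for all $i$, and $b_i\le2^{-k/2}$ for $i>k$. Hence

$$\sum_ii^3\sqrt{(2i+1)b_i}\le C,\qquad\sum_{i>k}b_i\le C2^{-k/4}\le Cn^{-6}.\tag{24}$$

The expansions averaged over $u$ thus converge in $L^2$ uniformly for $|\theta|\le1$. By weak continuity of the law of $(Y,u)$, they remain valid at $\theta=-1$. We draw two conclusions.

First, moment matching cancels the terms with $i\le k$. The laws of $(\mathcal F,Y)$ under $\mathbb P_{j-1}$ and $\mathbb P_j$ are therefore within $Cn^{-3}$ in total variation.

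Second, for $r=1,2$, consider

$$\psi_r(\tau)=\mathbb E[\mathbf 1_{\mathcal D}\,u^TG^ru\mid\tau_j=\tau].$$

This function is the same under both laws. The matrix $G$ is a bounded function of $(\mathcal F,Y)$, continuous in $Y$. The compression of $G^r$ to the $d$-dimensional subspace has Frobenius norm at most $C\sqrt d$. By (23), the coefficient of $\theta^i$ in $\psi_r$ is at most $C\sqrt{(2i+1)b_i}$ in absolute value. By (24), $\psi_r$ and its first three derivatives are bounded by $C$ on $[0,1]$.

**Step 4: the change in the MSE.** Let $\Omega^\circ$ be $\Omega$ with $\tau_j$ replaced by $1$. It is determined by $\mathcal F$, and for any function $\Phi$,

$$\Phi(\Omega)=\Phi(\Omega^\circ)+(\Phi(\tau_j)-\Phi(1))uu^T .$$

Insert this into $nA$ and $nB$. The parts involving $\Omega^\circ$ are functions of $(\mathcal F,Y)$ bounded by $Cn$, so their means change by $O(n^{-2})$. Hence

$$n(\mathbb E_j-\mathbb E_{j-1})A=\omega\int(\tau-1)\psi_2\,d(\nu_1-\nu_0)+O(n^{-2}),$$

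$$n(\mathbb E_j-\mathbb E_{j-1})B=\sqrt\omega\int(\sqrt{\tau+\epsilon}-\sqrt{1+\epsilon})\psi_1\,d(\nu_1-\nu_0)+O(n^{-2}).$$

Bound (22) applies to $(\tau-1)\psi_2$ and to $\psi_1$. It also applies to $\sqrt{\tau+\epsilon}\,(\psi_1(\tau)-\psi_1(0))$, by the product rule. Indeed, for $i\le3$ the $i$th derivative of $\sqrt{s^2+\epsilon}$ is $O((s^2+\epsilon)^{(1-i)/2})$, and that of $\psi_1(s^2)-\psi_1(0)$ is $O(|s|^{\max(2-i,0)})$.

By (21), $\int\sqrt{\tau+\epsilon}\,d(\nu_1-\nu_0)\ge1/(80k)$. Therefore

$$n(\mathbb E_j-\mathbb E_{j-1})(2B-A)\ge\frac{\sqrt\omega\,\psi_1(0)}{40k}-Ck^{-3}.\tag{25}$$

It remains to bound $\psi_1(0)$ from below. We have

$$g_\gamma(\lambda)\ge\frac{\sqrt\lambda}\gamma-\frac\lambda{2\gamma^{3/2}},\qquad\mathbb E[u^T\widehat\Sigma u\mid\tau_j=0]=\omega\epsilon .$$

Let $S$ be the centered scatter matrix of the second-component observations, divided by $n-1$. Then $\widehat\Sigma\succeq S$, so $\widehat\Sigma^{1/2}\succeq S^{1/2}$.

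Given labels in $\mathcal D$, the matrix $S$ is an isotropic Wishart matrix with at least $n/2$ degrees of freedom, independent of $(u,\tau_j)$. Thus $\mathbb E u^TSu\ge\epsilon/C$ and $\mathbb Eu^TS^2u\le C\epsilon^2N/n$. Hölder's inequality gives

$$\mathbb Eu^TS^{1/2}u\ge\frac{(\mathbb Eu^TSu)^{3/2}}{(\mathbb Eu^TS^2u)^{1/2}}\ge\frac1C\sqrt{\frac{\epsilon n}N}.$$

Consequently $\psi_1(0)\ge c_2k^{-1}\sqrt{n/N}-Ck^{-2}$ for some $c_2>0$. Summing (25) over $j$ gives, for some $c_3>0$,

$$(\mathbb E_N-\mathbb E_0)(2B-A)\ge\frac{\sqrt{N/n}}{k^2}\Big(c_3-\frac{C\sqrt{N/n}}k\Big).$$

Choose $c_1$ so small that the bracket is at least $c_3/2$. Since $p-q\ge p/3$ and $p\ge cn$, we obtain, for some $c_4>0$,

$$(\mathbb E_N-\mathbb E_0)(2B-A)\ge c_4\rho.\tag{26}$$

**Step 5: conclusion.** Suppose $\widehat M$ has worst-case error $\delta$ over the class. By (3) and (14), we may clip $\widehat M-p/n$ to $[-C,C]$ without increasing that error.

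Models outside the class have prior probability at most $C/n$, and on them $|A-2B|\le Ck^2$. Hence, for $j=0$ and $j=N$,

$$\big|\mathbb E_j[\widehat M-p/n]-\mathbb E_j[A-2B]\big|\le\delta+Ck^2/n .$$

By Step 3, $|\mathbb E_N\widehat M-\mathbb E_0\widehat M|\le CNn^{-3}$. With (26), this gives $2\delta\ge c_4\rho-Ck^2/n$, which proves the theorem. ∎
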